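# Cryptographic Hardness of Learning Graph Connectivity from Cascades with Known Seeds and Silent Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to recover a directed graph from independent cascades when the seeds are known but some nodes never report their infection times. Suppose that each node is a permanent sensor independently with probability $f$. For every constant $f\in(0,1)$ and every constant seeding probability, we construct acyclic networks whose true graph is determined by polylogarithmically many cascades. If Learning with Errors (LWE) is hard, no polynomial-time algorithm recovers it. For a sensor set of our choice and rare seeds, we construct networks with in- and out-degrees at most four on which recovery takes exponential time, assuming that noisy 3-XOR is exponentially hard. This second bound holds even if the learner chooses the seeds. Both constructions use edges that transmit with probability one. We show that such edges matter: with about one seed per cascade, acyclic networks of bounded out-degree with probabilities bounded away from zero and one can be learned in polynomial time from any sensor set, apart from edges that barely affect the observations.

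## 1 Introduction

An epidemic or a piece of news leaves a record of when each individual was reached. Graph learning uses many such records to decide which contacts carry the spread. With complete records, the likelihood splits into one small problem per node, and efficient algorithms come close to the optimal number of samples [Netrapalli and Sanghavi, 2012].

Missing logs destroy this decomposition, because the likelihood becomes a sum over all hidden histories. Woo, Ok and Yi [2020] avoid the sum by alternating between time recovery and edge selection. They analyze locally tree-like networks with known seeds, where the reporting nodes are drawn afresh for each cascade. They also test a *fixed* scenario, where the reporting nodes are drawn once, and find good accuracy there without a guarantee. This raises a basic question: *when the logs of fixed sensors determine the graph, can it always be found efficiently?*

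There are good reasons to hope so. The cascade is monotone, so its interactions do not cancel. Known random seeds act as experiments on every node, including the silent ones. And when $f$ is close to one, a random sensor set sees almost all of the network.

In this paper, we show that under LWE the answer is no for every $f<1$. A random one percent of silent nodes is enough. On our networks, polylogarithmically many cascades determine the true graph, yet recovering it takes superpolynomial time. This holds even when the learner is told the whole graph except for a list of independent choices between two edges. Under subexponential LWE, we obtain networks that are determined by $n^{\varepsilon}$ cascades and need time $n^{\Omega(\log n)}$. The same networks are easy to learn if the reporting nodes are redrawn for each cascade.

Two further results concern bounded degrees. With a designed sensor set, rare seeds and transmission probabilities in $\{1/2,1\}$, deciding between two given graphs can take time $2^{\Omega(n)}$ although $O(\log n)$ cascades suffice. This assumes exponential hardness of noisy 3-XOR. If the probabilities instead lie in $[\alpha,1-\alpha]$ and the seeding probability is $1/n$, then no superpolynomial gap occurs on acyclic base graphs of bounded out-degree.

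Our lower bounds concern exact recovery on specially built networks. They rule out general guarantees, and do not conflict with high edge accuracy on natural networks.

### 1.1 Related Work

Lokhov [2016] and Wilinski and Lokhov [2021] learn spreading models with hidden nodes by fitting single-node marginals. Their message-passing equations are exact on trees. He et al. [2016] learn influence functions when activations are lost at random. Hardness is known for optimizing the NetInf objective on arbitrary data [Gomez Rodriguez et al., 2010] and for computing influence exactly [Chen et al., 2010]. Neither result prevents efficient recovery from data generated by the model.

The closest lower bound is that of Bogdanov, Mossel and Vadhan [2008], who show that Markov random fields with hidden nodes are hard to distinguish. Mossel and Roch [2005] reduce noisy parity to learning hidden Markov models. These reductions use non-monotone interactions, choose the hidden set, and allow no experiments on it. For monotone latent models there are efficient algorithms under structural or random-model conditions [Arora et al., 2017; Bresler et al., 2019]. Our main theorem concerns a monotone process with a random hidden set and known seeds everywhere. We know of no earlier computational-statistical gap in this setting.

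Several ingredients are borrowed. Our gate is a stochastic relative of the parity gadget of Cai, Fürer and Immerman [1992]. Our amplification follows the XOR lemma of Yao [1982] and its indistinguishability version [Maurer and Tessaro, 2009]. Hiding a small shift under wide noise is standard in lattice cryptography. The positive result uses the reverse reachable sets of Borgs et al. [2014].

## 2 Model and Goal

**Base and true graphs.** We use the model of Woo et al. [2020]. A directed base graph $G=(V,E)$ has $n$ nodes and probabilities $\theta_{uv}\in(0,1]$. The true graph $G^+=(V,E^+)$ is an unknown subgraph. We call an edge *sure* if $\theta_{uv}=1$ and *fair* if $\theta_{uv}=1/2$.

**Cascade model.** Each node joins the seed set $S$ independently with probability $\theta_0$. Each true edge $uv$ is live with probability $\theta_{uv}$, according to its own independent coin. The infection time $t_v$ is the length of a shortest live path from $S$ to $v$, or $\infty$ if there is none. This is the live-edge form of the independent cascade model [Kempe et al., 2003].

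**Observation structure.** One sensor set $O\subseteq V$ is used for all cascades. A sample consists of $S$ and $(t_v)_{v\in O}$, and $P_{G^+}$ denotes its law. In the scenario *fixed*$(f)$, each node joins $O$ independently with probability $f$, independently of the network. The learner knows $G$, $\theta$, $\theta_0$ and $O$. We write $d_{\rm TV}$ for total variation distance.

**Goal.** We compare efficient algorithms with unrestricted estimators, such as the maximum likelihood estimator on $C$ samples:

$$\textbf{OPT:}\qquad \hat G\in\arg\max_{H\subseteq G}\ \prod_{c=1}^{C}P_H(\text{sample } c).$$

A *switch* is a pair of sure base edges $\rho u^0,\rho u^1$, exactly one of which is true. Given $M$ switches and $b\in\{0,1\}^M$, let $G_b$ contain the edge selected by $b$ from each switch, together with all other base edges. Our lower bounds hold even when the learner is promised that $G^+$ is one of the graphs $G_b$.

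## 3 Construction

### 3.1 Rationale

The cascade will encrypt the switch. Three obstacles must be overcome.

- **Most nodes report.** We hide one node's state inside an LWE sample assembled from large groups of independent nodes. Revealing a constant fraction of each group only adds a known offset. We call this device a *vault*.
- **A vault leaks.** Infecting a node makes its children more likely to be infected, so a vault hides its bit only up to an inverse polynomial error $1/\lambda$. We make the switch visible only through the parity of $k$ such bits. The leak falls to $\lambda^{-k}$, while the signal remains $2^{-O(k)}$. The parity circuit has $O(k)$ nodes, so among polynomially many copies some contain no sensor.
- **Seeds probe the circuit.** We add *shadow* paths. Any seed inside the circuit then infects the outputs below it no later than the signal from the switch could reach them.

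### 3.2 Description

A *layered network* has a root $\rho$ as its only node in layer 0, and every edge goes from one layer to the next. Some sinks, each reachable from $\rho$ in the base graph, are designated *outputs*. The root carries one switch.

A node is *on* if the layered network contains a live path to it from $\rho$. This does not depend on the seeds. For a pair of nodes $u=(u^0,u^1)$, put
$$h(u)=\mathbf 1[u^0\text{ on}]-\mathbf 1[u^1\text{ on}].$$

**Gates.** Let $u$ and $a$ be pairs in the same layer. Their *gate* has four middle nodes $m^{xy}$, $x,y\in\{0,1\}$, and a result pair $w$. Node $m^{xy}$ has sure edges from $u^x$ and $a^y$. Node $w^0$ has fair edges from $m^{01}$ and $m^{10}$. Node $w^1$ has fair edges from $m^{00}$ and $m^{11}$.

**Shadows.** To *shadow* a layered network, add a node $v^*$ and a sure edge $vv^*$ for each non-output node $v$. For each original base edge $vw$, add the sure edge $v^*w$ if $w$ is an output, and the sure edge $v^*w^*$ otherwise. All added edges are true for both settings of the switch.

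**Vaults.** Let $\lambda$ be a large integer and let $q$ be the least prime above $\lambda^{17}$. Draw $A\in\mathbb Z_q^{3\lambda\times\lambda}$ and $g\in\mathbb Z_q^{3\lambda}$ uniformly, with entries represented in $\{0,\dots,q-1\}$. Set
$$L_e=\lambda^8,\quad L_s=(\lambda^3q)^2,\quad L_z=(\lambda^4L_s)^2,\quad W=2qL_z,\quad R=\lambda W^2 .$$
These sizes are polynomial in $\lambda$, and we have not optimized them.

A vault is attached to a *trigger* and a *target*, where the only edge into the target is a fair edge from the trigger. It has two kinds of new nodes.

- *Masks* form groups $\mathcal S_l$ of size $L_s$ for $l\le\lambda$, and groups $\mathcal E_j,\mathcal Z_j$ of sizes $L_e,L_z$ for $j\le3\lambda$. Each mask has a fair edge from the trigger.
- *Readers* form $3\lambda$ rows of $R$ sinks. A reader in row $j$ has an edge of weight $A_{jl}$ from each node of $\mathcal S_l$, of weight 1 from each node of $\mathcal E_j$, of weight $q$ from each node of $\mathcal Z_j$, and of weight $g_j$ from the target.

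An edge of weight $w$ has probability $1-e^{-w/W}$, and is omitted if $w=0$. The total weight entering a reader is at most $W$.

**Network I.** Let $1\le k\le\log\lambda$. One *unit* is built as follows.

1. Take a sure path $\rho=c_0,c_1,\dots,c_{2k-2}$, and a switch from $\rho$ to a pair $u_0$.
2. For $i=1,\dots,k$, add a pair $a_i$ with fair edges from $c_{2i-2}$. Let $u_i$ be the result of the gate on $u_{i-1}$ and $a_i$.
3. Add $\lambda$ outputs called *probes*, each with a sure edge from $u_k^0$.
4. Add $\lambda$ outputs called *counters*, each with fair edges from $u_0^0$ and $u_0^1$.
5. Shadow this layered network. Its $20k+2$ non-output nodes, shadows included, form the *core*.
6. For each $i$, attach a vault with trigger $c_{2i-2}$ and target $a_i^0$.

Network I consists of $M=\lceil\lambda(1-f)^{-(20k+2)}\rceil$ disjoint units. All vaults use the same public $A$ and $g$. The base graph is acyclic, and $n=\lambda^{\Theta(1)}$.

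**Network II.** Draw a matrix $B$ over $\mathbb F_2$ with $N$ columns and $2^{25}N$ independent rows, each uniform among vectors with three ones. Delete every row that uses a variable occurring in more than $2^{40}$ rows, and let $m$ rows remain. Draw independent uniform vectors $g^0,g^1\in\mathbb F_2^m$. Put $d=\lceil\log_2N\rceil$. Below, a *tree* is a complete binary out-tree of sure edges.

1. The root has a switch to a pair $u$, and a sure edge to a node $c$.
2. Grow a tree of depth $d$ from $c$. For $i\le N$, its $i$-th leaf has fair edges to a pair $a_i$.
3. Grow trees of depth 40 from $a_i^0$ and $a_i^1$. Their leaves give each row that uses $i$ a private copy of $a_i$.
4. For $\beta=0,1$, grow a tree of depth $d+40$ from $u^\beta$. For each row $j$, create a pair $v_j$, and join the $j$-th leaf under $u^\beta$ to $v_j^{g_j^\beta}$ by a sure edge.
5. For row $j$ with variables $i_1,i_2,i_3$, apply gates to $(v_j,a_{i_1})$ and $(a_{i_2},a_{i_3})$, using the private copies. Apply a third gate to the two results. Join node 0 of the final pair to an output $o_j$ by a sure edge.
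6. Shadow the network, and let the sensors be the outputs.

This base graph is acyclic and has $n=\Theta(N)$ nodes. Its edges are sure or fair, and its in- and out-degrees are at most four.

## 4 Analysis

Lower bounds are stated for Boolean circuits, so they also cover randomized algorithms. We use the following assumptions.

**A1 (LWE).** Let $\chi$ be a centered Gaussian of variance $\lambda$, rounded to an integer and conditioned to lie in $[-\lambda,\lambda]$. Let $\mathrm{Adv}(T)$ be the best advantage of a size-$T$ circuit in distinguishing $(A,As+e\bmod q)$ from $(A,y)$. Here $A,s,y$ are uniform and $e\sim\chi^{3\lambda}$. We assume $\mathrm{Adv}(\lambda^c)=\lambda^{-\omega(1)}$ for every $c$. The *subexponential form* assumes $\mathrm{Adv}(2^{\lambda^c})\le2^{-\lambda^c}$ for some $c>0$.

**A2 (noisy 3-XOR).** There is $c>0$ such that, with probability $1-o(1)$ over $B$ before deletions, no circuit of size $2^{cN}$ distinguishes $Bx+e$ from uniform with advantage above $2^{-cN}$. Here $x$ is uniform and $e$ has independent Bernoulli$(1/4)$ entries.

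A1 is LWE with polynomial modulus, which is supported by the quantum worst-case reduction of Regev [2009]. A2 is an exponential-strength version of the sparse noisy parity conjecture of Alekhnovich [2003].

### 4.1 Sample and Time Complexity

**Random sensors.** Our main result allows any constant fraction of sensors.

**Theorem 4.1.** *Fix $f,\theta_0\in(0,1)$, and observe Network I under fixed$(f)$. Constants may depend on $f$ and $\theta_0$.*

*(a) With probability $1-o(1)$ over $A,g,O$, the following holds for every $b$ and every $\delta\in(0,1/2)$. Some estimator recovers $G_b$ with probability at least $1-\delta$ from $2^{O(k)}\log(n/\delta)$ cascades.*

*(b) On the same event, given $n^{O(1)}\log(1/\delta)$ cascades, with probability at least $1-\delta$ every solution of OPT has exactly the switch edges of $G_b$.*

*(c) Suppose that $k\to\infty$ and A1 holds. Every polynomial-size circuit recovers $G_b$ with probability $n^{-\omega(1)}$, taken over $A,g,O$, uniform $b$ and the cascades. Under the subexponential form of A1, this extends to size $n^{ck}$ for some constant $c>0$.*

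Taking $k=\lceil\log\log\lambda\rceil$ gives polylogarithmic sample complexity. Taking $k$ to be a small multiple of $\log\lambda$ gives $n^\varepsilon$ samples against time $n^{\Omega(\log n)}$. Part (b) shows that the data determine the switches even without the promise $G^+\in\{G_b\}$.

In contrast, suppose that each node reports independently in each cascade with probability $r$. A switch is then exposed whenever $\rho$ is a seed and $u_0^0$ is a reporting non-seed. So $O(r^{-1}\log n)$ cascades recover $G_b$ efficiently.

**Bounded degree.** With designed sensors, the gap becomes exponential.

**Theorem 4.2.** *There is $c_0>0$ such that the following holds for large $N$, with probability at least $0.9$ over Network II.*

*(a) If $0<\theta_0\le c_0/\log n$ and $\delta\in(0,1/2)$, some test distinguishes $G_0$ from $G_1$ with error at most $\delta$ from $O(\theta_0^{-1}\log(1/\delta))$ cascades.*

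*(b) Under A2, there is a constant $c>0$ such that no circuit of size $2^{cn}$ guesses a uniform $b$ with probability above $1/2+2^{-cn}$. This holds even if it chooses the seed sets adaptively.*

**A tractable case.** Theorem 4.2 includes $\theta_0=1/n$. At that rate, its sure edges cannot be replaced by edges of probability $1-\alpha$ for a constant $\alpha>0$.

**Theorem 4.3.** *Fix $\Delta$ and $\alpha\in(0,1/2]$. Let $G$ be acyclic with out-degrees at most $\Delta$ and probabilities in $[\alpha,1-\alpha]$. Let $\theta_0=1/n$, and let $O$ be arbitrary. For $\varepsilon,\delta\in(0,1/2)$, an algorithm using $\mathrm{poly}(n,1/\varepsilon)\log(1/\delta)$ time and cascades labels some edges as true or false. With probability at least $1-\delta$, all labels are correct, and every $H\subseteq G$ consistent with them has $d_{\rm TV}(P_H,P_{G^+})\le\varepsilon$.*

### 4.2 Proofs of Theorems

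We use one lemma for each device. Their proofs are in Appendix A.

**Lemma 4.1.** *A gate satisfies $\mathbb E[h(w)\mid\text{states of }u,a]=h(u)h(a)/4$. Exchanging the two states in either input pair exchanges $w^0$ and $w^1$ in law.*

Call an output *tainted* if it is reachable from $S\setminus\{\rho\}$ in the shadowed base graph. Paths of length zero count.

**Lemma 4.2.** *Let $o$ be an output in layer $D$ of a shadowed network.*

*(i) If $o$ is tainted, then $t_o$ equals its time in the cascade with the same coins and seeds $S\setminus\{\rho\}$. In particular, it does not depend on the switch.*

*(ii) Otherwise, $t_o=\infty$ if $\rho\notin S$, and $t_o=D+1-\mathbf 1[o\text{ on}]$ if $\rho\in S$.*

*(iii) Given $S$, the tainted times are independent of the untainted times.*

Put $\gamma=(1-\theta_0)\min(f,1-f)/2$. In Network I, call $(O,S)$ *regular* if both conditions below hold.

- In every mask group, at least a $\gamma$ fraction of the nodes are neither seeds nor sensors.
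- In every reader row, and in each unit's set of probes and set of counters, at least a $\gamma$ fraction are non-seed sensors.

There are polynomially many such sets, each of size at least $\lambda$. By the Chernoff bound, $(O,S)$ is regular with probability $1-e^{-\Omega(\lambda)}$.

**Lemma 4.3.** *Fix a regular $(O,S)$. Suppose that a vault's trigger is infected at a fixed finite time and its target is not a seed. Let $X$ indicate that the target is infected, and let $V_x$ be the law of the observed mask and reader logs given $X=x$.*

*(i) For all but a $q^{-\lambda/2}$ fraction of $(A,g)$, these logs determine $X$ with error $e^{-\Omega(\lambda)}$. The exceptional set does not depend on the vault, $O$ or $S$.*

*(ii) There is a polynomial-time sampler $\mathrm{Sim}(y)$, $y\in\mathbb Z_q^{3\lambda}$, which also receives $A,g,O,S$ and the trigger time, with the following property. For uniform $s$ and $e\sim\chi^{3\lambda}$, the law $I_x$ of $\mathrm{Sim}(As+e+xg)$ satisfies $d_{\rm TV}(V_x,I_x)\le1/\lambda$.*

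**Proof of Theorem 4.1.** We first examine one unit, with switch value $\beta\in\{0,1\}$. Write $X_i=\mathbf 1[a_i^0\text{ on}]$ and $U=\mathbf 1[u_k^0\text{ on}]$. The $X_i$ are independent fair bits. Let $F_\beta(x)=\mathbb P_\beta[U=1\mid X=x]$.

By Lemma 4.1, changing the switch exchanges $u_k^0$ and $u_k^1$ in law, given $X$. Also $\mathbb E[h(a_i)\mid X_i]=X_i-1/2$. Hence
$$F_0(x)-F_1(x)=\mathbb E_0[h(u_k)\mid X=x]=8^{-k}\prod_{i=1}^k(2x_i-1).\tag{1}$$

Call a cascade *clean* in this unit if $\rho$ is a seed and no other proper ancestor of the probes is a seed. This has probability at least $\theta_0(1-\theta_0)^{20k+1}$. In a clean cascade, trigger $c_{2i-2}$ has time $2i-2$, and $a_i^0$ is infected exactly when $X_i=1$. By Lemma 4.2, the time of any non-seed probe determines $U$.

*Part (a).* Fix $(A,g)$ outside the exceptional set of Lemma 4.3. By Markov's inequality, with probability $1-o(1)$ over $O$, the conditional probability that $(O,S)$ is irregular is $e^{-\Omega(\lambda)}$. Fix such an $O$, and define
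$$\Psi=\mathbf 1[\text{clean}]\,U\prod_{i=1}^k(2X_i-1).$$
The seeds and the sensors outside the core determine $\Psi$ with error probability $e^{-\Omega(\lambda)}$. By (1),
$$\mathbb E_0\Psi-\mathbb E_1\Psi=\mathbb P[\text{clean}]\,8^{-k}\ge2^{-O(k)}.\tag{2}$$
Since $k\le\log\lambda$, this gap dominates the decoding error. We average the decoded statistic and choose the nearer of the two means. Hoeffding's inequality and a union bound over the units prove (a).

*Part (b).* We claim that, for a small enough $\zeta=n^{-O(1)}$, every $H\subseteq G$ with $d_{\rm TV}(P_H,P_{G_b})\le\zeta$ has the correct switch edges. Restrict both graphs to one unit, with true switch value $\beta$.

Take an observed counter $o$. It has six proper ancestors, namely $\rho,u_0^0,u_0^1$ and their shadows. Conditioning on the seed status of these seven nodes increases total variation by at most a constant factor.

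If only $u_0^x$ is a seed among them, then $\mathbb P_H[t_o=1]$ is $1/2$ or $0$, according to whether $H$ contains $u_0^xo$. So $H$ contains both fair edges into $o$. If only $\rho$ is a seed, then $\mathbb P_H[t_o=2]=1-2^{-j}$, where $j$ counts the switch edges of $H$. Thus $j=1$.

Suppose that this edge is the wrong one, so $H\subseteq G_{1-\beta}$. Each single node $v$ outside the core has the same time distribution under $G_0$ and $G_1$. Indeed, vault nodes are not descendants of the switch edges, and counters are symmetric. For probes, use Lemma 4.2 and the fact that (1) averages to zero.

Couple $H$ and $G_{1-\beta}$ by using the same seeds and coins. Times can only be later in $H$, so the two times of a sensor $v$ outside the core differ with probability at most
$$\sum_{t=0}^{n-1}\big(\mathbb P_{G_{1-\beta}}[t_v\le t]-\mathbb P_H[t_v\le t]\big)\le n\zeta .$$
The joint laws of the seeds and these sensors under $G_0$ and $G_1$ are therefore within $(n^2+1)\zeta$. This contradicts (2) for small $\zeta$, and proves the claim.

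If $d_{\rm TV}(P_H,P_{G_b})>\zeta$, apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $H$ is at least that of $G_b$ with probability at most
$$\Big(\sum\sqrt{P_HP_{G_b}}\Big)^C\le(1-\zeta^2)^{C/2}.$$
A union bound over at most $2^{n^2}$ subgraphs proves (b).

*Part (c).* Call a unit *sealed* if its core contains no sensor. For a sealed unit, let $\mu_\beta$ be the law of its observed logs given $A,g,O,S$.

If the cascade is not clean, then $\mu_0=\mu_1$. When $\rho\notin S$, the root is never infected. Otherwise all probes are tainted, so neither probe logs nor vault logs depend on the switch. The same is true of tainted counters. An untainted counter depends only on one private fair coin, under either setting.

Now let the cascade be clean and regular. Given $X$, the vaults are independent of one another and of the outputs. Let $Q_u$ be the law of the observed output logs given $U=u$. It depends on neither $X$ nor $\beta$. Put $D_i=V_1^i-V_0^i$, where $i$ indexes the vault. Summing (1) over $x$ with weight $2^{-k}$ gives the identity of signed measures
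$$\mu_0-\mu_1=16^{-k}\,D_1\otimes\cdots\otimes D_k\otimes(Q_1-Q_0).\tag{3}$$
Write $D_i=J_i+K_i$ with $J_i=I_1^i-I_0^i$. Lemma 4.3 gives $\|K_i\|_1\le4/\lambda$. Telescoping gives
$$\bigotimes_{i}D_i=\bigotimes_iK_i+\sum_{i=1}^kK_1\otimes\cdots\otimes K_{i-1}\otimes J_i\otimes D_{i+1}\otimes\cdots\otimes D_k.\tag{4}$$

Consider a learner of size $T$, where $n\le T\le n^{O(\log n)}$. It reads at most $T$ cascades. In an *ideal experiment*, we generate the logs of every sealed unit with switch value 0, whatever its true value. The sealed bits are then independent of the learner's input. Each unit is sealed independently with probability $p=(1-f)^{20k+2}$, so the learner outputs $b$ with probability at most
$$(1-p/2)^M\le e^{-\lambda/2}.$$

We pass from the real experiment to the ideal one by changing one unit in one cascade at a time. There are at most $TM$ steps. For one step, let $\omega$ consist of $A,g,O,b$, all seed sets, and all observed logs other than those being changed. Let $\varphi_\omega\in[0,1]$ be the success probability as a function of the changed logs. Set it to zero unless the unit is sealed, its true bit is 1, and the cascade is clean and regular. The step changes the success probability by at most
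$$\big|\mathbb E_\omega\langle\varphi_\omega,\mu_0-\mu_1\rangle\big|+e^{-\Omega(\lambda)}.$$

Substitute (3) and (4). The first term of (4) contributes at most $2\cdot16^{-k}(4/\lambda)^k\le\lambda^{-k}$.

For the $i$-th summand, expand every factor except $J_i$ into its constituent probability laws. Each $K_j$ has four, while each $D_j$ and $Q_1-Q_0$ have two. This gives at most $4^k$ signed terms. Each term compares two experiments that differ only in whether vault $i$ is drawn from $I_1^i$ or $I_0^i$.

Given $A$, a circuit of size $T^{O(1)}$ can sample $\omega$ and all the other factors, and then run the learner. Given an LWE challenge $(A,y)$, it can fill vault $i$ with $\mathrm{Sim}(y+xg)$. This has law $I_x^i$ when $y$ is an LWE sample, and its law does not depend on $x$ when $y$ is uniform. Each term is therefore at most $2\,\mathrm{Adv}(T^{O(1)})$ in absolute value. Rounding the sampling probabilities to $n$ bits adds only $e^{-\Omega(\lambda)}$.

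Since $2k\,4^k16^{-k}\le1$, the real success probability is at most
$$e^{-\lambda/2}+TM\big(\lambda^{-k}+\mathrm{Adv}(T^{O(1)})+e^{-\Omega(\lambda)}\big).$$
Here $M=\lambda^{O(1)}$ and $k\to\infty$. Under A1, the bound is $n^{-\omega(1)}$ for polynomial $T$. Under the subexponential form, it is $n^{-\omega(1)}$ for $T\le\lambda^{k/2}$, and $\lambda^{k/2}=n^{\Omega(k)}$. This proves (c). ∎

**Proof of Theorem 4.2.** By Markov's inequality, each row is deleted with probability at most $9\cdot2^{-15}$. Hence $m\ge2^{24}N$ with probability above $0.99$, and we assume this. From now on $B$ denotes the remaining rows. Deleting rows preserves the indistinguishability in A2.

Let $\kappa_i$ count the nodes of $a_i$ that are on. We can write $h(a_i)=\mathbf 1[\kappa_i=1](-1)^{x_i}$, where $x\in\mathbb F_2^N$ is uniform and independent of $\kappa$. Also $h(v_j)=(-1)^{g_j^b}$.

Let $U_j=\mathbf 1[o_j\text{ on}]$, and let $\sigma_j$ indicate that all three variables of row $j$ have $\kappa_i=1$. Given $\kappa$ and $x$, the $U_j$ are independent. Three applications of Lemma 4.1 give
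$$\mathbb P[U_j=1\mid\kappa,x]=p_j(\kappa)+\frac{\sigma_j}{128}(-1)^{(Bx)_j+g_j^b}.\tag{5}$$
Here $p_j(\kappa)$ is half the expected number of on nodes in the final pair. By the symmetry in Lemma 4.1, it depends on neither $x$ nor $b$. If $\sigma_j=1$, every result node of the first two gates is on with probability at least $1/2$, and so $p_j(\kappa)\in[1/4,3/4]$.

*Part (a).* Consider a cascade with $\rho\in S$, and let $\mathcal U$ index the untainted outputs. By Lemma 4.2, we observe $U_j$ for $j\in\mathcal U$. Choose the value of $\beta$ with the larger score
$$Z_\beta=\max_{x'\in\mathbb F_2^N}\ \sum_{j\in\mathcal U}U_j(-1)^{(Bx')_j+g_j^\beta}.$$

For $\beta=b$ and $x'=x$, the sum over all $m$ rows has mean $m/1024$ by (5). Its variance is $O(m)$, since each row shares variables with boundedly many others. So it is at least $3m/4096$ with probability $1-o(1)$.

Each output has $O(\log n)$ ancestors. For small $c_0$, Markov's inequality shows that at most $m/4096$ outputs are tainted, with probability at least $0.99$. Thus $Z_b\ge m/2048$ with probability at least $0.98$.

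The ancestor sets do not depend on $g^0,g^1$, so $g^{1-b}$ is independent of $(\mathcal U,U)$. Averaging over $g^{1-b}$, Hoeffding's inequality gives
$$\mathbb P[Z_{1-b}\ge m/2048]\le2^Ne^{-m/2^{23}}\le e^{-N}.$$
For all but an $o(1)$ fraction of $(g^0,g^1)$, one such cascade therefore gives the right answer with probability at least $0.9$, for both values of $b$. A majority vote over the cascades with $\rho\in S$ proves (a) for the given $\theta_0$.

To use the same network at all smaller rates, fix it for $\theta_0=c_0/\log n$. At a smaller rate, the test draws extra fictitious seeds other than $\rho$, to bring the rate up to $c_0/\log n$, and discards the outputs that they would taint.

*Part (b).* Given $y\in\mathbb F_2^m$ and any seed set $S$, we simulate a sample as follows. Draw $\kappa$, and then draw independent bits $U_j$ with means
$$p_j(\kappa)+\frac{\sigma_j}{64}(-1)^{y_j+g_j^b}.$$
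Obtain the untainted times from Lemma 4.2(ii). Obtain the tainted times from an independent cascade with seeds $S\setminus\{\rho\}$.

If $y=Bx+e$, then $\mathbb E(-1)^{e_j}=1/2$, so these bits have law (5). By Lemma 4.2, the simulation is exact. If $y$ is uniform, the law of the simulated sample does not depend on $b$.

A learner of size $T\ge n$ makes at most $T$ queries. Answer each with a fresh $y$, and replace these vectors by uniform ones, one at a time. Each replacement defines a distinguisher of size $T^{O(1)}$, even if the queries are adaptive. Let $c'$ be the constant in A2. Provided that $T^{O(1)}\le2^{c'N}$, the learner succeeds with probability at most $1/2+T2^{-c'N}$. Since $n=\Theta(N)$, this proves (b). ∎

**Proof of Theorem 4.3.** For a sensor $o$, let $\mathcal R_o$ be the set of nodes with a live path to $o$, including $o$. Then $t_o=\infty$ exactly when $S\cap\mathcal R_o=\emptyset$.

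Each set of at most $\Delta+1$ nodes is the seed set with probability at least $n^{-\Delta-1}/4$. By inclusion-exclusion, polynomially many cascades therefore estimate the law of $\mathcal R_o$ restricted to every such set. We take additive accuracy $\tau\alpha^{\Delta+1}/20$ for every event, where
$$\tau=\varepsilon\,\alpha^{\Delta^2}2^{-\Delta}n^{-2}.$$

Let $N(u)$ be the set of base children of $u\ne o$. By acyclicity, $\mathcal R_o\cap N(u)$ is independent of the coins leaving $u$. So, for every pattern $Y$ of positive probability,
$$\pi(Y):=\mathbb P[u\notin\mathcal R_o\mid\mathcal R_o\cap N(u)=Y]=\prod_{v\in Y:\ uv\in E^+}(1-\theta_{uv}).$$
Set $\pi(\emptyset)=1$. Call $Y$ *frequent* if it is empty or its estimated probability is at least $\tau/2$. For frequent $Y$, we know $\pi(Y)$ to within $\alpha^{\Delta+1}/5$.

We label $uv$ whenever, for some sensor $o\ne u$ and some $Y\ni v$, both $Y$ and $Y\setminus\{v\}$ are frequent. The two values of $\pi$ agree if $uv$ is false, and differ by at least $\alpha^{\Delta+1}$ if it is true. Thresholding their estimated difference gives the correct label.

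We next show that $uv$ is labeled if $\mathbb P[v\in\mathcal R_o]\ge\varepsilon/n^2$ for some sensor $o$. In a topological order, $o$ equals or follows $v$, so $o\ne u$. Among the members of $N(u)$ from $v$ onward, some pattern $Y\ni v$ has probability at least $2^{-\Delta}\varepsilon/n^2$. Independently, with probability at least $\alpha^{\Delta^2}$, no edge leaving an earlier member of $N(u)$ is live. Thus $Y$ is the full pattern with probability at least $\tau$.

If $v=o$, then $Y\setminus\{v\}$ is empty. Otherwise, keep the same pattern on the members after $v$, and require also that no edge leaving $v$ is live. This shows that $Y\setminus\{v\}$ has probability at least $\tau$. In both cases $uv$ is labeled.

By a union bound over nodes and sensors, with probability at least $1-\varepsilon$ no head of an unlabeled edge lies in any $\mathcal R_o$. Couple $G^+$ with a consistent $H$ by using the same seeds and coins. On this event, no live path to a sensor in either graph uses an unlabeled edge, since the head of the last such edge would lie in $\mathcal R_o$. All sensor times then agree. ∎

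## 5 Conclusion

Under LWE, permanently missing logs can make graph learning intractable even when the seeds are known, almost all nodes report, and few cascades determine the answer. No general efficient algorithm can then match the exact-recovery power of maximum likelihood in the fixed scenario.

Our construction for random sensors uses large degrees and unequal probabilities, and its lower bound is at most quasi-polynomial. We have not determined whether exponential hardness is possible when $f$ is close to one, or whether hardness persists for random sensors on networks of bounded degree.

## A Proof of Lemmas

**Proof of Lemma 4.1.** Exchanging the states in either input pair exchanges the states of $\{m^{01},m^{10}\}$ with those of $\{m^{00},m^{11}\}$. This proves the symmetry. It also shows that $\mathbb E\,h(w)=0$ if $h(u)h(a)=0$.

By symmetry, it remains to consider the case where only $u^0$ and $a^0$ are on. Then $w^0$ has two on parents and $w^1$ has one. So $\mathbb E\,h(w)=3/4-1/2=1/4$. ∎

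**Proof of Lemma 4.2.** Every path from $\rho$ to $o$ has length $D$ if it avoids the shadows, and length $D+1$ otherwise. At least one path of the second kind is sure and true. This proves (ii).

For (i), take a seed other than $\rho$ from which $o$ is reachable. There are three cases.

- It is $o$ itself, and $t_o=0$.
- It is another original node, in layer $\ell\ge1$. Its shadow gives a sure path to $o$ of length $D-\ell+1\le D$.
- It is the shadow of a node in layer $\ell\ge0$. It has a sure path to $o$ of length $D-\ell\le D$.

In every case, a path from $\rho$ cannot arrive earlier. Since $\rho$ has no incoming edges, the cascade from $S\setminus\{\rho\}$ never uses the switch.

For (iii), tainted times use only edges whose tails are reachable from $S\setminus\{\rho\}$. No such edge lies on a path to an untainted output. ∎

**Proof of Lemma 4.3.** For (i), let $\bar Y_j\in\{0,\dots,W\}$ be the total weight that a reader in row $j$ receives from parents that are ever infected. Given the parents, non-seed readers remain uninfected independently with probability $e^{-\bar Y_j/W}$. Consecutive possible values of this probability differ by at least $1/(3W)$. Each row has at least $\gamma\lambda W^2$ non-seed sensors. By Hoeffding's inequality, their logs determine all the $\bar Y_j$ with error $e^{-\Omega(\lambda)}$.

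By construction,
$$\bar Y\equiv A\bar s+\bar e+Xg\pmod q$$
for some $\bar s\in\mathbb Z_q^\lambda$ and $\bar e\in\{0,\dots,L_e\}^{3\lambda}$. If both values of $X$ admit such a representation, then $g\equiv As'+e'$ for some $s'$ and some $e'$ with entries in $[-L_e,L_e]$. Since $(2L_e+1)^2\le q$, the fraction of such $g$ is at most
$$q^{\lambda}(2L_e+1)^{3\lambda}q^{-3\lambda}\le q^{-\lambda/2}.$$
For all other $g$, exhaustive search finds $X$.

For (ii), call a mask *free* if it is neither a seed nor a sensor. Let $\tilde s_l,\tilde e_j,z_j$ count the infected free masks in $\mathcal S_l,\mathcal E_j,\mathcal Z_j$. These are independent binomials with success probability $1/2$, on at least $\gamma L_s,\gamma L_e,\gamma L_z$ trials respectively.

Infected free masks and an infected target all have the same infection time, one step after the trigger. They therefore affect the observed logs only through the integer vector
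$$Y=A\tilde s+\tilde e+xg+qz .$$
Given $Y$, we can generate the logs efficiently. We draw the observed non-seed masks, and then draw each reader's time from the weights arriving at each step. This procedure is defined for every nonnegative integer vector $Y$ and does not otherwise use $x$.

By unimodality, shifting $\mathrm{Bin}(L,1/2)$ by one changes its law in total variation by its largest atom, which is at most $L^{-1/2}$. An integer shift $t$ thus costs at most $|t|L^{-1/2}$. Write $[\cdot]_q$ for the representative in $\{0,\dots,q-1\}$. We change $Y$ in three steps.

1. Replace it by $[A\tilde s+\tilde e+xg]_q+qz$. Given $\tilde s$ and $\tilde e$, this shifts each $z_j$ by at most $\lambda L_s+2$. The cost is at most $3\lambda(\lambda L_s+2)/\sqrt{\gamma L_z}$.
2. Add to $\tilde s$ an independent uniform vector in $\{0,\dots,q-1\}^\lambda$. The result $s$ is uniform modulo $q$. The cost is at most $\lambda q/\sqrt{\gamma L_s}$.
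3. Add an independent $e\sim\chi^{3\lambda}$ to $\tilde e$. The cost is at most $3\lambda^2/\sqrt{\gamma L_e}$.

Each cost is $O(\lambda^{-2})$, so their sum is at most $1/\lambda$ for large $\lambda$. The resulting vector is $[(As+e+xg)+\tilde e]_q+qz$.

Define $\mathrm{Sim}(y)$ to draw $\tilde e$ and $z$, and then generate the logs from $[y+\tilde e]_q+qz$. Applying the same procedure to two vectors cannot increase total variation, so $d_{\rm TV}(V_x,I_x)\le1/\lambda$. ∎
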